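# Large-System Limits of OMA and NOMA in Remote State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many sensors report to a remote estimator over shared subcarriers, the multiple-access scheme limits the attainable mean-square error (MSE). Pang, Liu, Li and Vucetic proposed a non-orthogonal multiple-access (NOMA) scheme in which sensors choose only their power on each subcarrier, and the receiver alternates interference rejection combining with successive interference cancellation (IRC-SIC). Its advantage was supported by simulations. We determine the large-system limit of the optimal per-sensor MSE for this scheme, for single-channel NOMA and for orthogonal multiple access (OMA). We assume a fixed sensor-to-channel ratio, finitely many individually stabilizable sensor classes, generic finite-state Markov peak gains, and a blocklength growing faster than the logarithm of the system size. Each subcarrier must offer a sensor its peak gain independently with probability bounded below, but the channel phases are arbitrary. In this limit, IRC-SIC with power control alone is as good as arbitrary complex spreading with joint decoding. For equal peak gains it delivers the Shannon-limit number of packets per channel, and its MSE advantage over single-channel NOMA is exponential in the load for identical unstable plants. The proof rests on two constructions. The first replaces joint decoding by one SIC pass, at a cost in extra channels that depends only on the number of gain levels. The second turns signed signatures into nonnegative ones with vanishing loss.

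## I. Introduction

A remote estimator tracking unstable plants needs frequent updates, because the error of each plant grows exponentially between deliveries. In industrial networks, sensors outnumber frequency channels, so letting several sensors share a channel is attractive. Pang et al. [1] compared three ways of sharing: OMA (Scenario 1), NOMA with one channel per sensor (Scenario 2), and their multi-channel NOMA with IRC-SIC (Scenario 3). With policies obtained by deep reinforcement learning (DRL), Scenario 3 roughly halved the MSE of Scenario 2 in several large experiments. Two questions follow:

1. What is the best estimation performance of each scheme in a large network?
2. Is the advantage of Scenario 3 intrinsic, and how much more could phase control or a better receiver give?

### A. Related Work

**Resource Allocation for Remote Estimation:** Stability conditions for multi-sensor systems appear in [1], [2], and DRL schedulers in [1], [3]. Large scheduling problems with a linear activation budget are commonly analyzed through Whittle's relaxation [4], [5]. A recent application to sensor networks is [6]. Our scheduler lets each sensor follow a simulated copy of its relaxed policy, an idea due to Hong et al. [7].

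**Signature Design:** In Scenario 3, a power allocation acts as a spreading signature. For freely chosen signatures, the sum capacity was found in [8], [9], and the user capacity of linear receivers in [10]. Guess [11] minimized the *total* power needed by decision-feedback receivers. Signatures and frames have been built from interlacing eigenvalue sequences in [12], [13], and we use that technique.

**Capacity with Successive Decoding:** SIC attains the corner points of a multiple-access capacity region [14]. Other points can be reached by time sharing or rate splitting [15]. Equal-power users can also approach capacity through spatial coupling and iterative detection [16]. Our description of resources by interference levels follows Tse and Hanly [17], and our staggering of these levels is related to diagonal layering [18].

### B. Limitations and Challenges

**1) No optimal benchmark.** A comparison of trained policies cannot separate the merit of a scheme from the quality of training.

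**2) One packet and one power budget per sensor.** A packet has a fixed rate and is decoded in one step, which excludes rate splitting and time sharing within a slot. Designs for total power need not respect the individual budgets.

**3) No phase control.** Optimal signatures generally have entries of both signs. Scenario 3 controls only amplitudes, and in the experiments of [1] all channel coefficients are positive.

### C. Contributions

**1) The optimal MSE of all three schemes.** Under the model of Section II, the optimal per-sensor MSE converges to the value of an explicit convex program (Theorem 1). The value for Scenario 3 cannot be improved by complex spreading weights or joint decoding. For identical plants with a common peak signal-to-noise ratio (SNR), all three limits have closed forms (Corollary 1).

**2) One SIC pass in place of joint decoding.** Suppose equal-rate sensors with individual SNR limits can be jointly decoded with some signatures on $M$ channels. Then one SIC pass decodes them with real, possibly signed, signatures on $M+16(H+1)^2$ channels, where $H$ is the number of distinct limits (Theorem 2). For equal limits, one extra channel suffices and is sometimes necessary.

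**3) Nonnegative signatures.** Any real signature set can be replaced, after enlarging the system at the same load, by a nonnegative set with almost the same SIC performance (Theorem 3). The missing signs are produced by quadratic Gauss sums.

**Outline:** Section II gives the model and Section III the limit theorem. Section IV presents the constructions and the policy. Section V gives examples, and Section VI concludes. The main proofs are in the appendices.

**Notations:** $\rho(\cdot)$ is the spectral radius, $(\cdot)^{\mathrm H}$ the conjugate transpose, $\odot$ the entrywise product and $\mathbb 1$ an indicator. Positive constants $C$ and $c_0$ do not depend on $M$ and may change from line to line.

## II. System Model of Remote State Estimation

There are $N$ sensors and $M$ channels. Each sensor belongs to one of finitely many fixed classes. We let $M\to\infty$, with $N_c/M\to\kappa_c>0$ for each class $c$, and put $\kappa=\sum_c\kappa_c$.

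### A. Plants and Estimation Cost

A class-$c$ plant has state matrix $\mathbf A_c$, with $\rho_c=\rho(\mathbf A_c)\ge1$, and noise covariance $\mathbf W_c\succ0$. Its sensor runs a steady-state Kalman filter with posterior error covariance $\bar{\mathbf P}_c$.

Let $\zeta_n(t)=1$ if the packet of sensor $n$ is delivered in slot $t$, and $\zeta_n(t)=0$ otherwise. The age starts at $\tau_n(0)=1$. It satisfies $\tau_n(t+1)=1$ after a delivery and $\tau_n(t+1)=\tau_n(t)+1$ otherwise. As in [1], the MSE at age $\tau$ is

$$f_c(\tau)=\operatorname{Tr}\Big(\mathbf A_c^{\tau}\bar{\mathbf P}_c(\mathbf A_c^{\tau})^{\mathrm T}+\sum_{j<\tau}\mathbf A_c^{j}\mathbf W_c(\mathbf A_c^{j})^{\mathrm T}\Big).$$

This function is nondecreasing. For each $a>\rho_c^2$, it satisfies

$$f_c(\tau)\ge c_0\tau,\qquad f_c(\tau+w)\le Ca^wf_c(\tau)\quad(\tau\ge1,\ w\ge0). \tag{1}$$

### B. Wireless Channel Model

Normalize the complex coefficient $h_{n,m}(t)$ so that $|h_{n,m}(t)|^2$ is the SNR of sensor $n$ on channel $m$ at full power $P_{\max}$. Each slot is generated in two stages.

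- **Peak SNRs.** The values $s_n(t)$ evolve as independent, exogenous Markov chains. For class $c$, the state set $\mathcal S_c\subset(0,\infty)$ is finite and the transition matrix $\mathbf M_c$ has positive entries.
- **Coefficients.** Given the past and the current peak SNRs, the vectors $\mathbf h_n(t)$ are independent across sensors, and $|h_{n,m}(t)|^2\le s_n(t)$. The events $\{|h_{n,m}(t)|^2=s_n(t)\}$ are conditionally independent across $m$, each with probability at least a fixed $\eta>0$. The phases are otherwise unrestricted.

The estimator observes $s_n(t)$ and $\mathbf h_n(t)$ before acting. For positive gain transition probabilities, this covers the finite-state channels of [1] when the subcarriers fade independently, and also when they fade identically. In the first case, $s_n(t)$ is the constant top SNR.

The code rate $b/l$ is fixed. Put $R=(b/l)\ln2$ and $\gamma=e^R-1$. Following [1], [19], a decoding attempt at signal-to-interference-plus-noise ratio (SINR) $x$ fails with conditional probability

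$$\varepsilon(x)=\mathcal Q\left(\sqrt l\,\frac{\ln(1+x)-R}{\sqrt{1-(1+x)^{-2}}}\right),\qquad\varepsilon(0)=1,$$

where $\mathcal Q$ is the Gaussian tail function. For each $\delta>0$, it follows that

$$\varepsilon(x)\le e^{-c_0l}\quad(x\ge\gamma+\delta),\qquad 1-\varepsilon(x)\le e^{-c_0l}\quad(x\le\gamma-\delta). \tag{2}$$

Call a state *usable* if $s>\gamma$, and let $\mathcal S^+$ be the set of usable states of all classes. Define $\lambda_c=\rho(\boldsymbol\Psi_c\mathbf M_c)$, where $\boldsymbol\Psi_c=\operatorname{diag}(\mathbb 1\{s<\gamma\})$. We assume:

- **(A1)** $l/\ln M\to\infty$.
- **(A2)** No peak SNR equals $\gamma(1+\gamma)^k$ for an integer $k\ge0$.
- **(A3)** $\rho_c^2\lambda_c<1$ for every class.

Assumption (A3) is the counterpart, in this limit, of the necessary stability condition of [1].

### C. Multiple-Access Schemes

**Scenario 1 (OMA).** A sensor uses at most one channel, at full power. A channel carries at most one sensor.

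**Scenario 2 (NOMA).** A sensor uses at most one channel and chooses its power. Each channel performs SIC in decreasing order of received power and stops at its first failure.

**Scenario 3 (NOMA).** Sensor $n$ sends the same codeword on all channels, with a power vector $\mathbf p_n\ge0$ of sum at most $P_{\max}$. Its *signature* is $\mathbf v_n=\sqrt{\mathbf p_n/P_{\max}}\odot\mathbf h_n$, so $\|\mathbf v_n\|^2\le s_n$. In each round, the receiver decodes and subtracts the remaining packet with the largest IRC SINR. It stops at the first failure.

The *SIC SINRs* of a list $(\mathbf v_1,\dots,\mathbf v_K)$, decoded from last to first, are

$$\gamma_k=\mathbf v_k^{\mathrm H}\Big(\mathbf I+\sum_{j<k}\mathbf v_j\mathbf v_j^{\mathrm H}\Big)^{-1}\mathbf v_k. \tag{3}$$

Deleting an interferer cannot lower an SINR. Hence, if all $\gamma_k\ge\gamma'$, the highest-indexed member of any subset has SINR at least $\gamma'$ against the rest of that subset. The largest-SINR rule therefore attains at least $\gamma'$ in every round, as in the ordering argument of [20]. It is thus enough to exhibit one good order.

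## III. Problem Formulation and Optimal Performance

For Scenario $i$, define

$$J_i(M)=\inf\ \limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_{n=1}^N\mathbb E\,f_{c(n)}(\tau_n(t)),$$

where $c(n)$ is the class of sensor $n$. The infimum is over causal, possibly randomized, policies. This long-term average is the criterion evaluated in [1], where training uses a discounted version.

### A. Load Regions

An *$(R,s)$-profile* is a measurable function $\xi:(1,\infty)\to[0,1]$ with

$$\int_1^\infty\xi(x)\frac{dx}{x}\ge R,\qquad\int_1^\infty\xi(x)\,dx\le s.$$

One may think of $\xi(x)$ as the fraction of a channel that a packet occupies at interference level $x$.

A *load* is a vector $\mathbf y=(y_s)_{s\in\mathcal S^+}\ge0$, where $y_s$ counts packets of peak SNR $s$ per channel and slot. Put $d(s)=\#\{k\ge0:\gamma(1+\gamma)^k\le s\}$ and

$$\begin{aligned}
\mathcal Y_1&=\Big\{\mathbf y:\sum_sy_s\le1\Big\},\\
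\mathcal Y_2&=\Big\{\mathbf y:\sum_{s:\,d(s)\le k}y_s\le k\ \text{ for all }k\ge1\Big\},\\
\mathcal Y_3&=\Big\{\mathbf y:\sum_sy_s\xi_s\le1\ \text{ a.e., for some }(R,s)\text{-profiles }\xi_s\Big\}.
\end{aligned}$$

Each region is convex, is closed under decreasing coordinates, and contains $\mathcal Y_1$. For $\mathcal Y_3$, convexity follows by averaging profiles with weights proportional to the loads. The inclusion follows from the profile $\mathbb 1_{(1,1+\gamma)}$.

### B. The Optimal MSE

An *occupation law* for class $c$ is a probability distribution $\nu_c(\tau,s,u)$ on $\mathbb N\times\mathcal S_c\times\{0,1\}$ such that $\nu_c(\tau,s,1)=0$ for $s<\gamma$ and

$$\begin{aligned}
\sum_u\nu_c(1,s',u)&=\sum_{\tau,s}\nu_c(\tau,s,1)[\mathbf M_c]_{s,s'},\\
\sum_u\nu_c(\tau+1,s',u)&=\sum_s\nu_c(\tau,s,0)[\mathbf M_c]_{s,s'}.
\end{aligned}\tag{4}$$

The load of $\nu=(\nu_c)$ is $y_s(\nu)=\sum_c\kappa_c\sum_\tau\nu_c(\tau,s,1)$.

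**Theorem 1.** *Under the model of Section II, including (A1)–(A3), for $i=1,2,3$,*

$$\lim_{M\to\infty}J_i(M)=J_i^*\triangleq\inf_{\nu:\ \mathbf y(\nu)\in\mathcal Y_i}\ \sum_c\frac{\kappa_c}{\kappa}\sum_{\tau,s,u}f_c(\tau)\nu_c(\tau,s,u)<\infty. \tag{5}$$

*Moreover, $J_3^*$ remains an asymptotic lower bound for the following ideal system. Sensors choose arbitrary complex signatures with $\|\mathbf v_n\|^2\le s_n(t)$. In each slot, any set of packets whose rates lie in the capacity region of those signatures can be delivered without error.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *In Theorem 1, let there be one class and a constant peak SNR $s>\gamma$. Put $y_1=1$ and $y_2=d(s)$, and let $y_3>1$ solve*

$$(1+\gamma)^{y_3}=1+y_3s. \tag{6}$$

*Then $y_1\le y_2<y_3$ and $J_i^*=\Phi(\max\{1,\kappa/y_i\})$, where*

$$\Phi(z)=\frac1z\Big(\sum_{\tau=1}^{\lfloor z\rfloor}f(\tau)+(z-\lfloor z\rfloor)f(\lfloor z\rfloor+1)\Big).$$

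*In particular, as $\kappa\to\infty$,*

$$\ln\frac{J_2^*}{J_3^*}=2\kappa\Big(\frac1{y_2}-\frac1{y_3}\Big)\ln\rho+O(\ln\kappa).$$

*Proof.* For $y\ge1$, the function $y^{-1}\mathbb 1_{(1,1+ys)}$ maximizes $\int\xi\,dx/x$ subject to $0\le\xi\le1/y$ and $\int\xi\,dx\le s$. Hence $\mathcal Y_i=[0,y_i]$ for each $i$. By (A2),

$$(1+\gamma)^{y_2}=1+\sum_{k<y_2}\gamma(1+\gamma)^k<1+y_2s,$$

so $y_2<y_3$.

By (4), the feasible age distributions are the nonincreasing ones with mass at most $y_i/\kappa$ at age one. Filling the smallest ages first gives $\Phi$. Finally, $\mathbf W\succ0$ implies $\ln f(\tau)=2\tau\ln\rho+O(\ln\tau)$. ∎

**Remark 1.** Equation (6) is the Shannon limit. Under any signaling, $K$ sensors sending reliably at rate $R$ in the same slot must satisfy $KR\le M\ln(1+Ks/M)$. Scenario 3 attains this number of packets per channel asymptotically, even when all coefficients are positive.

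**Remark 2.** Some growth of the blocklength is needed in Scenario 3. Every attempt fails with probability at least $e^{-Cl}$, so the receiver delivers at most $e^{Cl}$ packets per slot on average. If $l=o(\ln M)$, this is $o(M)$, and (1) gives $J_3(M)\to\infty$.

## IV. Resource Allocation Algorithm

We first design signed signatures, then remove their signs, and finally place them on the fading channels.

### A. Signatures for One SIC Pass

A *level allocation on $M$ channels*, for $K$ sensors of rate $R$ and SNR limits $s_1,\dots,s_K$, consists of $(R,s_k)$-profiles $\xi_k$ with $\sum_k\xi_k\le M$ almost everywhere.

**Lemma 1.** *Suppose signatures $\mathbf v_k\in\mathbb C^M$ with $\|\mathbf v_k\|^2\le s_k$ support the common rate $R$, by SIC or by joint decoding. Then a level allocation on $M$ channels exists.*

**Theorem 2.** *Let $R>0$, and suppose a level allocation on $M$ channels exists. Then there are signatures $\mathbf v_k\in\mathbb R^{M+\Delta}$ with $\|\mathbf v_k\|^2\le s_k$ whose SIC SINRs, in some order, are all at least $e^R-1$. One may take:*

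*(a) $\Delta=1$ if all $s_k$ are equal, and $\Delta=0$ is not always possible in this case;*

*(b) $\Delta=16(H+1)^2$ if the $s_k$ take at most $H$ values;*

*(c) $\Delta=\lceil K^{2/3}\rceil+16\lceil K^{1/3}\rceil^2$ for arbitrary $s_k$.*

*Proof.* Both statements are proved in Appendix A. ∎

In (a) and (b), the overhead does not depend on $K$, $M$, the rate or the SNR values.

### B. Nonnegative Signatures

**Theorem 3.** *Let $\mathbf v_1,\dots,\mathbf v_K\in\mathbb R^{M_0}$ have SIC SINRs $\gamma_1,\dots,\gamma_K$. For every sufficiently large prime $q$, there is a list of $q^2K$ entrywise nonnegative vectors in $\mathbb R^{q^2M_0}$, divided into $K$ groups of size $q^2$. Each vector of group $k$ has norm $\|\mathbf v_k\|$, and its SIC SINR $\tilde\gamma$ satisfies*

$$\frac1{1+\tilde\gamma}\le\frac1{1+\gamma_k}+\frac1q.$$

*Proof.* See Appendix B. ∎

### C. Scheduling and Channel Assignment

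A *regular rule* for a class is a request probability $\pi(\tau,s)$ that vanishes for unusable $s$. For usable $s$, it is positive at $\tau=1$ and equals one for all sufficiently large $\tau$.

A *block* for Scenario $i$ is a list of nonnegative signatures in $\mathbb R^{M_0}$, called *seats*. It obeys the channel and ordering constraints of that scenario, and all its SIC SINRs exceed $\gamma$. It has $n_s$ seats labeled $s$, each of squared norm at most $s$.

Fix a regular rule for each class, a block, a number $\alpha\in(0,1)$ and an integer $Q$. Divide the unit circle into $Q$ equal arcs. In each slot, the policy proceeds as follows.

1. **Requests.** Sensor $n$ has a virtual age $\tilde\tau_n$, initially one, and requests with probability $\pi(\tilde\tau_n,s_n)$. The virtual age resets after every request, whether or not the packet is delivered.
2. **Seats.** Take $\lfloor(1-\alpha)M/M_0\rfloor$ copies of the block. Assign each requesting sensor a seat labeled with its peak SNR.
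3. **Channels.** Process the copies in turn. For each copy, start from all unused channels. For each of its sensors, keep only the channels on which that sensor has its peak gain, and among these only the ones in its most populated phase arc. Give the copy $M_0$ of the surviving channels.
4. **Powers.** A sensor in seat $\mathbf v$ with label $s$ uses power $P_{\max}v_m^2/s$ on the $m$th channel of its copy.

If seats or channels run out, nobody transmits. Appendix C shows that suitable fixed parameters bring this policy arbitrarily close to $J_i^*$ as $M\to\infty$. For fixed parameters, the allocation takes $O(NM)$ operations per slot.

## V. Numerical Examples

Take the code rate $b/l=2$ used in [1], so that $\gamma=3$. Table I evaluates Corollary 1 for a scalar plant with $A=1.3$, $W=1$, $\bar P=0$ and $\kappa=12$.

**Table I. Packets per channel and limiting per-sensor MSE**

| Peak SNR | $y_1$ | $y_2$ | $y_3$ | $J_1^*$ | $J_2^*$ | $J_3^*$ |
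|---|---|---|---|---|---|---|
| 10 dB | 1 | 1 | 2.29 | 158.8 | 158.8 | 8.77 |
| 20 dB | 1 | 3 | 4.39 | 158.8 | 4.90 | 2.84 |
| 30 dB | 1 | 5 | 6.31 | 158.8 | 2.46 | 1.80 |

Theorem 2 is already effective in small systems if sensors can apply signs. For $s=7.5$, it places $2M$ sensors on $M+1$ channels, whereas Scenario 2 needs $2M$ channels. For $M=2$, the construction of Appendix A produces the rounded spectra

$$(5.410,1,1),\ (12.125,1.785,1),\ (16,5.410,1),\ (16,12.125,1.785),\ (16,16,5.410).$$

Consecutive spectra interlace. Each step adds $7.5$ to the trace and multiplies the determinant by $4$.

## VI. Conclusions

Under the assumptions of Section II, we have found the limiting optimal MSE of the three schemes of [1]. The advantage of multi-round IRC-SIC is intrinsic, and neither complex spreading weights nor joint decoding improves its limit. The result for power control alone is asymptotic: our construction needs very large $M$, and we give no useful convergence rate. Fixed blocklengths and general correlation across subcarriers are not covered. We also do not know whether the overhead in Theorem 2 can be bounded by an absolute constant.

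## Appendix A: Proofs of Lemma 1 and Theorem 2

We use rank-one interlacing and its converse [21, Sec. 4.3]. Let a Hermitian matrix $\boldsymbol\Sigma$ have eigenvalues $e_1\ge e_2\ge\cdots$. The eigenvalues of $\boldsymbol\Sigma+\mathbf v\mathbf v^{\mathrm H}$ satisfy $e_1'\ge e_1\ge e_2'\ge e_2\ge\cdots$. If $\boldsymbol\Sigma$ is real, every such sequence is obtained from some real $\mathbf v$.

Suppose $\boldsymbol\Sigma\succeq\mathbf I$. Let $F(x)$ and $F'(x)$ count the eigenvalues above $x$ before and after the update. Their difference, known as Krein's spectral shift function, takes values in $\{0,1\}$. Comparing traces and determinants gives

$$\int_1^\infty(F'-F)\,dx=\|\mathbf v\|^2,\qquad\int_1^\infty(F'-F)\frac{dx}x=\ln(1+\mathbf v^{\mathrm H}\boldsymbol\Sigma^{-1}\mathbf v). \tag{7}$$

### A. Proof of Lemma 1

Let $F_k$ be the counting function of $\mathbf I+\sum_{j\le k}\mathbf v_j\mathbf v_j^{\mathrm H}$, and put $\xi_k=F_k-F_{k-1}$. These functions sum to at most $M$, and (7) proves the SIC case.

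Every jointly decodable rate vector is dominated by a convex combination of the SIC rate vectors of the different orders [14]. Average the corresponding functions $\xi_k$ with the same weights. ∎

### B. Ordering the Sensors

Call an allocation *$L$-step monotone* if the following two conditions hold.

- The profiles are constant on each of at most $L$ consecutive bounded intervals starting at $1$, and vanish afterwards.
- After renumbering the sensors, every partial sum $S_k=\sum_{j\le k}\xi_j$ is nonincreasing.

**Lemma 2.** *If a level allocation on $M$ channels exists and the $s_k$ take at most $H$ values, then an $8(H+1)^2$-step monotone allocation on $M$ channels exists.*

*Proof.* **1) A regularized problem.** Let $\mathcal P=\{\mathbf z\in[0,1]^K:\sum_kz_k\le M\}$ and $0<\epsilon<1$. Over measurable $\boldsymbol\xi:(1,1/\epsilon)\to\mathcal P$, extended by zero, minimize

$$\sum_k\Big[\Big(R-\int\xi_k\frac{dx}x\Big)_+^2+\Big(\int\xi_k\,dx-s_k\Big)_+^2\Big]+\epsilon\int\|\boldsymbol\xi\|^2\frac{dx}x. \tag{8}$$

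Truncating the given allocation loses rate at most $\epsilon s_k$ for sensor $k$. The minimum therefore tends to zero with $\epsilon$.

The functional is continuous and strongly convex on $L^2(dx/x)$. Its minimizer is unique, so sensors with equal $s_k$ receive equal profiles. The first-order condition says that, for almost every $x$, the vector $\boldsymbol\xi(x)$ is the Euclidean projection onto $\mathcal P$ of the vector with entries

$$\ell_k(x)=\mu_k-w_kx,\qquad\mu_k=\frac1\epsilon\Big(R-\int\xi_k\frac{dx}x\Big)_+,\quad w_k=\frac1\epsilon\Big(\int\xi_k\,dx-s_k\Big)_+.$$

We use this version of $\boldsymbol\xi$ everywhere. Write $[\cdot]_0^1$ for clipping to $[0,1]$. Then $\xi_k(x)=[\ell_k(x)-\theta(x)]_0^1$, where $\theta(x)$ is the least $\theta\ge0$ with

$$D(x,\theta)\triangleq\sum_k[\ell_k(x)-\theta]_0^1\le M.$$

**2) Monotonicity.** Number the sensors so that $w_1\ge\dots\ge w_K\ge0$, and let $x<x'$. The change in $\ell_k-\theta$ from $x$ to $x'$ is nondecreasing in $k$. Hence the differences $\xi_k(x')-\xi_k(x)$ are nonpositive up to some index and nonnegative afterwards.

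Their total is nonpositive. This is immediate if $S_K(x)=M$. Otherwise $\theta(x)=0$, and every difference is nonpositive. It follows that $S_k(x')\le S_k(x)$ for all $k$.

**3) Few affine pieces.** Let $g$ be one of the at most $2H+1$ distinct lines $0$, $\ell_k$, $\ell_k-1$. The inequality $\theta(x)\le g(x)$ holds exactly when $g(x)\ge0$ and $D(x,g(x))\le M$. The function $D(x,g(x))$ is continuous, with at most $2H+1$ affine pieces. The truth value of the inequality is thus locally constant outside at most $2H+2$ points.

Removing these points for all $g$ leaves at most $4(H+1)^2$ intervals. On each interval, every $\xi_k$ is identically $0$, $1$ or $\ell_k-\theta$. Also, either $\theta\equiv0$ or $\sum_k\xi_k\equiv M$. In both cases $\boldsymbol\xi$ is affine there.

**4) Steps.** On such an interval $(A,B)$, write

$$\boldsymbol\xi(x)=(1-t(x))\boldsymbol\xi(A+)+t(x)\boldsymbol\xi(B-),\qquad t(x)=\frac{x-A}{B-A}.$$

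Choose a constant $t_0$ and an indicator $t_1=\mathbb 1\{x>x_0\}$ with the same $dx/x$-integral as $t$. Both $t-t_0$ and $t_1-t$ change sign once, from negative to positive. Hence $\int t_0\,dx\le\int t\,dx\le\int t_1\,dx$.

Some convex combination of $t_0$ and $t_1$ therefore matches both integrals of $t$. It is nondecreasing and takes two values in $[0,1]$. Substituting it for $t$ preserves both integrals of every profile, membership in $\mathcal P$, and monotonicity of all $S_k$. There are now at most $8(H+1)^2$ steps.

**5) The limit.** Let $\epsilon\to0$ along a subsequence on which the order is fixed, the step values converge, and the breakpoints converge in $[1,\infty]$. Fatou's lemma gives the power constraints. It also shows that any unbounded step has value zero.

For small $\epsilon$, the rate integral beyond $B$ is at most $(s_k+1)/B$. The rate constraints thus pass to the limit as well. ∎

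### C. Exact Rounding

**Lemma 3.** *For $0<A<B$, there is a continuous increasing bijection $\phi:[A,B]\to[0,2]$ such that $\phi\bmod1$ is uniformly distributed under both normalized measures $dx$ and $dx/x$.*

*Proof.* Let $\Lambda=(B-A)/\ln(B/A)\in(A,B)$. For $u\in[0,1]$, consider the polynomial

$$x^2-\big(\Lambda+(1-u)A+uB\big)x+\Lambda A^{1-u}B^u.$$

For $0<u<1$, it is negative at $x=\Lambda$, by the arithmetic–geometric mean inequality. It therefore has roots $0<x_-(u)<\Lambda<x_+(u)$. The roots are $(A,\Lambda)$ at $u=0$ and $(\Lambda,B)$ at $u=1$. Differentiating their sum and the logarithm of their product gives

$$x_-'+x_+'=B-A,\qquad\frac{x_-'}{x_-}+\frac{x_+'}{x_+}=\frac{B-A}{\Lambda}. \tag{9}$$

Since $1/x_+<1/\Lambda<1/x_-$, both derivatives are positive.

Define $\phi(x_-(u))=u$ and $\phi(x_+(u))=1+u$. The left sides of (9) are the densities of the images of $dx$ and $dx/x$ under $\phi\bmod1$, and both are constant. ∎

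**Lemma 4.** *An $L$-step monotone allocation on $M$ channels yields the conclusion of Theorem 2 with $\Delta=2L-1$.*

*Proof.* We may assume there are exactly $L$ intervals. On the $j$th one, put $G=2(L-j+1)-\phi_j$, with $\phi_j$ from Lemma 3. Put $G=0$ after the last interval. Then $G$ is continuous and nonincreasing, and $G(x)<2L$ for $x>1$. With $S_0=0$, define

$$F_k=\lfloor S_k+G\rfloor,\qquad k=0,\dots,K.$$

Each $F_k$ is nonincreasing and at most $M'=M+2L-1$, and $F_k-F_{k-1}\in\{0,1\}$.

On one interval, $F_k-F_{k-1}$ depends only on $G\bmod1$. Its mean is $\xi_k$ when $G\bmod1$ is uniform. By Lemma 3, it has the same $dx$-integral and the same $dx/x$-integral as $\xi_k$.

For $1\le j\le M'$, let $e_{k,j}=\sup(\{1\}\cup\{x>1:F_k(x)\ge j\})$. The inequalities $F_{k-1}\le F_k\le F_{k-1}+1$ say that consecutive sequences interlace. Start from $\boldsymbol\Sigma_0=\operatorname{diag}(e_{0,j})\succeq\mathbf I$. Choose real vectors $\mathbf v_k$ successively so that $\boldsymbol\Sigma_k=\boldsymbol\Sigma_{k-1}+\mathbf v_k\mathbf v_k^{\mathrm T}$ has eigenvalues $(e_{k,j})_j$. By (7),

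$$\|\mathbf v_k\|^2\le s_k,\qquad\mathbf v_k^{\mathrm T}\boldsymbol\Sigma_{k-1}^{-1}\mathbf v_k\ge e^R-1.$$

The true noise covariance is $\mathbf I\preceq\boldsymbol\Sigma_0$, so the SINRs in (3) are at least as large. ∎

### D. Proof of Theorem 2

Part (b) follows from Lemmas 2 and 4. For the other parts, note that an $(R,s)$-profile exists only if $s\ge e^R-1$. A dedicated channel therefore suffices for any one sensor.

For (a), we may thus assume $K>M$. The sum of the profiles is at most $M$ and has integral at most $Ks$. This implies $KR\le M\ln(1+Ks/M)$. Hence $\xi_k=(M/K)\mathbb 1_{(1,1+Ks/M)}$ is a one-step monotone allocation, and Lemma 4 gives $\Delta=1$.

To show that $\Delta=0$ can fail, let $K>M$ and $KR=M\ln(1+Ks/M)$. A design on $M$ channels would satisfy

$$KR\le\sum_k\ln(1+\gamma_k)=\ln\det\Big(\mathbf I+\sum_k\mathbf v_k\mathbf v_k^{\mathrm H}\Big)\le M\ln\Big(1+\frac1M\sum_k\|\mathbf v_k\|^2\Big)\le KR.$$

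Equality forces $\|\mathbf v_1\|^2=s$ and $\ln(1+\gamma_1)=R$. But $\gamma_1=\|\mathbf v_1\|^2$, and strict concavity gives $\ln(1+s)>R$. This is a contradiction.

For (c), sort the sensors by increasing $s_k$ and form consecutive groups of size $g=\lceil K^{2/3}\rceil$, the last possibly smaller. Give the first group dedicated channels. Give each sensor $k>g$ the profile $\xi_{k-g}$, and lower its SNR limit to the smallest limit in its group. That limit is at least $s_{k-g}$, so this is a level allocation. It has at most $\lceil K^{1/3}\rceil-1$ distinct limits, and (b) applies. ∎

## Appendix B: Proof of Theorem 3

Let $q>M_0$ be an odd prime, $\chi$ the Legendre symbol of $\mathbb F_q$, and $\psi(x)=e^{2\pi\mathrm ix/q}$. We use two classical facts [22, Ch. 5].

- *Gauss sums.* For $t\ne0$, we have $\sum_x\psi(tx^2+rx)=\chi(t)\,g_q\,\psi(-r^2/(4t))$. Here $g_q$ depends only on $q$, and $|g_q|=\sqrt q$.
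- *Weil's bound.* A squarefree polynomial $p$ of degree $d\ge1$ satisfies $|\sum_x\chi(p(x))|\le(d-1)\sqrt q$.

**1) Encoding the signs.** Let $\mathbf V=[\mathbf v_1,\dots,\mathbf v_K]$, and write its entries as $v_{mk}=\sigma_{mk}|v_{mk}|$ with $\sigma_{mk}=\pm1$. We use the counting argument of [23]. Expanding the product and applying Weil's bound gives

$$\sum_{\beta\in\mathbb F_q}\prod_{m=1}^{M_0}\big(1+\sigma_{mk}\chi(m-\beta)\big)\ge q-M_02^{M_0}\sqrt q.$$

The values $\beta\in\{1,\dots,M_0\}$ contribute at most $M_02^{M_0}$. For large $q$, there is therefore a $\beta_k$ with

$$\chi(m-\beta_k)=\sigma_{mk}\quad\text{for all }m. \tag{10}$$

**2) The nonnegative signatures.** For $r\in\mathbb F_q\setminus\{0\}$, define a matrix indexed by $\mathbf w,\mathbf u\in\mathbb F_q^2$:

$$[\mathbf T_r]_{\mathbf w,\mathbf u}=q^{-1/2}\,\mathbb 1\{\mathbf w-\mathbf u=(x,x^2/r)\text{ for some }x\in\mathbb F_q\}.$$

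Its columns are nonnegative unit vectors. Let $\tilde{\mathbf V}$ be the block matrix whose $(m,k)$ block is $|v_{mk}|\mathbf T_{m-\beta_k}$. Its $k$th block column is group $k$. Every vector in this group has norm $\|\mathbf v_k\|$.

**3) Fourier decomposition.** The matrices $\mathbf T_r$ are convolutions on $\mathbb F_q^2$, so the unitary Fourier transform diagonalizes all of them. At a frequency $\omega=(\omega_1,\omega_2)$ with $\omega_2\ne0$, the eigenvalue of $\mathbf T_r$ is

$$q^{-1/2}\sum_x\psi\Big(\omega_1x+\frac{\omega_2x^2}r\Big)=\frac{\chi(\omega_2)g_q}{\sqrt q}\,\chi(r)\,\psi\Big(-\frac{\omega_1^2r}{4\omega_2}\Big).$$

Set $r=m-\beta_k$. By (10), the factor $\chi(r)$ restores the sign of $v_{mk}$. The last factor splits into a phase depending on $m$ and a phase depending on $k$. Hence the $M_0\times K$ matrix representing $\tilde{\mathbf V}$ at this frequency is

$$\hat{\mathbf V}(\omega)=\mathbf D_1(\omega)\mathbf V\mathbf D_2(\omega),$$

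with $\mathbf D_1$ and $\mathbf D_2$ diagonal and unitary. Only $q$ of the $q^2$ frequencies have $\omega_2=0$.

**4) The SINRs.** By the Schur complement formula, column $j$ of any matrix $\mathbf U$ has SINR $z$ against all the other columns, where

$$\frac1{1+z}=[(\mathbf I+\mathbf U^{\mathrm H}\mathbf U)^{-1}]_{j,j}.$$

Apply this to the first $k$ groups of $\tilde{\mathbf V}$ and a column of group $k$. Let $\hat{\mathbf V}_k(\omega)$ consist of the first $k$ columns of $\hat{\mathbf V}(\omega)$. All entries of the Fourier matrix have modulus $1/q$, so

$$\frac1{1+z}=\frac1{q^2}\sum_\omega\big[(\mathbf I+\hat{\mathbf V}_k(\omega)^{\mathrm H}\hat{\mathbf V}_k(\omega))^{-1}\big]_{k,k}.$$

A term with $\omega_2\ne0$ equals $1/(1+\gamma_k)$, and every other term is at most one. The SIC SINR of the column is at least $z$, because it faces only a subset of these interferers. ∎

## Appendix C: Proof of Theorem 1

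### A. Lower Bound

Take a subsequence on which $J_i(M)$ tends to its lower limit, which we may assume is finite. Choose policies and horizons $T_M\ge M$ whose average costs are at most $J_i(M)+1/M$. Let $\nu_c^M$ be the law of $(\tau_n(t),s_n(t),\zeta_n(t))$ for a uniformly chosen class-$c$ sensor and slot $t<T_M$.

By (1), these laws are tight. Along a further subsequence, they converge in total variation to laws $\nu_c$. The equations (4) hold for $\nu_c^M$ up to $1/T_M$, and hence hold for $\nu_c$. By Fatou's lemma, the cost of $\nu$ is at most $\liminf J_i(M)$. It remains to verify the delivery constraints.

By (A2), we can take $\gamma'<\gamma$ so close to $\gamma$ that the usable states and the numbers $d(s)$ are unchanged. Write $\mathcal Y_i(\gamma')$ for the corresponding region. Call a packet *strong* if its SINR, when all earlier attempts succeed, is at least $\gamma'$. Strong packets have usable states. Their load in any slot lies in $\mathcal Y_i(\gamma')$, for the following reasons.

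- In Scenario 1, there are at most $M$ of them.
- In Scenario 2, consider the $k$th strong packet from the end of a channel's decoding order. By induction, its received SNR is at least $\gamma'(1+\gamma')^{k-1}$. A channel therefore carries at most $k$ strong packets with $d(s)\le k$.
- In Scenario 3, delete the other packets and apply Lemma 1. Then average the profiles of sensors with equal peak SNR.

By (2), the expected number of other deliveries in a slot is at most $Ne^{-c_0l}=o(M)$. Hence $\nu_c(\tau,s,1)=0$ for $s<\gamma$. By convexity and downward closure, $\mathbf y(\nu)$ lies in the closure of $\mathcal Y_i(\gamma')$ for every such $\gamma'$. This finishes the cases $i=1,2$.

For $i=3$, choose loads $\mathbf y^j\to\mathbf y(\nu)$ that are feasible at rates $R_j\to R$, with profiles $\xi_s^j$. Pass to weak-* limits $\xi_s$ in $L^\infty(1,\infty)$. Then $0\le\xi_s\le1$ and $\sum_sy_s(\nu)\xi_s\le1$. For every finite $B$,

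$$\int_1^B\xi_s\,dx\le s,\qquad\int_1^B\xi_s\frac{dx}x\ge R-\frac sB.$$

Letting $B\to\infty$ gives $\mathbf y(\nu)\in\mathcal Y_3$.

Lemma 1 also covers joint decoding, so the same argument applies to the ideal system.

### B. Upper Bound

By (A3), choose for each class numbers $\rho_c^2<a<a'$ with $a'\lambda_c<1$. From any state, the waiting time $w$ for a usable state satisfies $\mathbb E(a')^w\le C$. Under a regular rule, the number $X$ of slots up to and including the next request therefore satisfies

$$\mathbb E(a')^X\le C_1 \tag{11}$$

uniformly in the starting state.

All states $(1,s)$ of the chain $(\tilde\tau,s)$ communicate, and the usable ones have self-loops. The chain thus has a unique stationary law. By (1) and (11), that law has finite cost, and convergence to it in total variation is uniform in the starting state.

**1) Choosing the rules.** We show that regular rules achieve cost arbitrarily close to $J_i^*$, with load in $\theta\mathcal Y_i$ for some $\theta<1$.

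Consider the rule that, in usable states, requests with probability $1/T$ below age $T$ and with probability one from age $T$ onward. Its request frequency is at most $2/T$. For large $T$, its occupation laws $\nu^0$ have load in $\frac12\mathcal Y_1$. In particular, $J_i^*<\infty$.

Let $\nu$ be nearly optimal in (5), and put $\nu'=(1-\delta)\nu+\delta\nu^0$. Its load lies in $(1-\delta/2)\mathcal Y_i$. Its cost is nearly optimal for small $\delta$. For each class, let $\pi$ be the conditional probability of $u=1$ given $(\tau,s)$ under $\nu'_c$. On states of zero mass, put $\pi=\mathbb 1\{s>\gamma\}$.

A cycle starts at age one and ends with a request. Let $\Theta$ be its length under $\pi$, and put $\Gamma(j)=\sum_{\tau\le j}f_c(\tau)$. By (4), $\nu_c'$ is the expected cycle occupation, weighted by its masses at the states $(1,s)$. All these masses are positive. Hence $\mathbb E\Gamma(\Theta)<\infty$ from every initial $s$.

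Now force requests in usable states at all ages at least $T'$. This gives a regular rule. Couple its cycles with the original ones. They agree on $\{\Theta<T'\}$. By (1), the new cycle's expected cost on the complementary event is at most

$$C\,\Gamma(T')\Pr(\Theta\ge T')\le C\,\mathbb E[\Gamma(\Theta);\Theta\ge T']\longrightarrow0.$$

Thus the mean cycle cost, the mean cycle length and the law of the final channel state all converge as $T'\to\infty$.

The initial channel states of successive cycles form a finite chain with positive transition probabilities. Its stationary law therefore converges too. Consequently, the stationary cost and load converge to those of $\nu'$. For large $T'$, the load $\mathbf y$ lies in $(1-\delta/4)\mathcal Y_i$.

**2) Choosing the block.** We construct a block with $n_s/M_0>y_s$ for every usable $s$. Since $\mathcal Y_i$ is convex and contains $\mathcal Y_1$, there is a rational $\mathbf y'>\mathbf y$ in $\theta'\mathcal Y_i$ for some $\theta'<1$. Take $M_0$ large, with all $n_s=M_0y_s'$ integers.

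In Scenario 1, give each seat its own channel and squared norm $s$.

In Scenario 2, sort the seats by increasing $d(s)$ and distribute them cyclically over the channels. By the definition of $\mathcal Y_2$, the $k$th seat on any channel has $d(s)\ge k$. Give it squared norm $\gamma''(1+\gamma'')^{k-1}$. By (A2), this is at most $s$ for $\gamma''$ slightly larger than $\gamma$. All SIC SINRs then equal $\gamma''$.

In Scenario 3, take profiles with $\sum_sy_s'\xi_s\le\theta'$. Replace $\xi_s$ by $(1-\epsilon)\xi_s+\epsilon\mathbb 1_{(1,1+s)}$. For small $\epsilon>0$, these are $(R',s)$-profiles for some $R'>R$, and their weighted sum is at most some $\theta''<1$. Theorem 2 gives real signatures, with all SIC SINRs above $\gamma$, on

$$\lceil\theta''M_0\rceil+16(|\mathcal S^+|+1)^2\le M_0$$

channels. Pad them with zeros to length $M_0$. Theorem 3, with $q$ large, makes them nonnegative and keeps all SINRs above $\gamma$. It multiplies $M_0$ and every $n_s$ by $q^2$, so their ratios are unchanged.

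From now on, the block is fixed and has $K$ seats. Choose $\alpha>0$ with $(1-\alpha)n_s/M_0>y_s$ for all $s$.

**3) Failure probability in one slot.** Call a slot *bad* if some request is not delivered. This can happen in three ways.

*Too few seats.* The virtual chains are independent and converge uniformly. There is therefore a fixed $D$ with the following property. Given the history through slot $t-D$, the expected number of requests with label $s$ in slot $t$ is at least $c_0M$ below the number of such seats, for large $M$. By Hoeffding's inequality, seats run out with probability at most $Ce^{-c_0M}$.

*Too few channels.* Each copy starts with at least $\alpha M$ candidate channels. Reveal the vectors $\mathbf h_n(t)$ in the order in which the policy processes the sensors. The current candidate set is conditionally independent of the next vector.

If the set has size $k$, at least $\eta k/(2Q)$ channels survive that sensor, except with probability $e^{-\eta^2k/2}$. Thus all candidate sets keep size at least $\alpha M(\eta/(2Q))^K\ge M_0$, except with probability $Ne^{-c_0M}$.

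*A decoding failure.* Different copies use disjoint channels and do not interfere. The received signature of a sensor in seat $\mathbf v$ is within $2\pi\|\mathbf v\|/Q$ of a unit-modulus multiple of $\mathbf v$. Such multiples do not change (3), and (3) is continuous in the signatures.

Fix $Q$ so large that all resulting SINRs exceed $\gamma$ by a fixed margin. Empty seats can only help. By (2) and the ordering argument in Section II-C, decoding fails with probability at most $Ne^{-c_0l}$. This tends to zero by (A1).

Now fix a sensor, and let $\mathcal V$ denote its entire path of peak SNRs and requests. This path is autonomous and can be generated in advance. Conditioning on it changes each request count by at most one and does not affect the other two estimates. Hence, for $t\ge D$,

$$\Pr(t\text{ is bad}\mid\mathcal V,\text{ history through }t-D)\le\delta_M,\qquad\delta_M\to0. \tag{12}$$

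Any $k$ distinct slots contain $\lceil k/D\rceil$ slots spaced at least $D$ apart. Given $\mathcal V$, any $k$ specified slots from $D$ onward are therefore all bad with probability at most $\delta_M^{k/D}$.

**4) The cost of bad slots.** Let $t_1>t_2>\cdots$ be the fixed sensor's request slots in $[D,t)$. Put $Z_k=t-t_k$, or $Z_k=t+1$ if there are fewer than $k$ such requests.

If exactly the first $k$ slots of this list form its initial run of bad slots, the true age is at most $Z_{k+1}$. By (12),

$$\mathbb Ef_c(\tau(t))\le\mathbb Ef_c(Z_1)+\sum_{k\ge1}\delta_M^{k/D}\,\mathbb Ef_c(Z_{k+1}). \tag{13}$$

The event $\{Z_k>z\}$ requires fewer than $k$ requests in a fixed window of at least $z-D$ slots. By (11) and Markov's inequality,

$$\Pr(Z_k>z)\le C_1^k(a')^{D-z}.$$

Since $f_c(z)\le Ca^z$ and $a<a'$, we obtain $\mathbb Ef_c(Z_k)\le CC_1^k$, uniformly in $t$. The sum in (13) is therefore $O(\delta_M^{1/D})$.

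The same tail bound makes $f_c(Z_1)$ uniformly integrable. Also, $Z_1=\tilde\tau(t)$ with probability tending to one as $t\to\infty$. Hence $\mathbb Ef_c(Z_1)$ converges to the stationary cost of the regular rule.

Average (13) over time and sensors, and let $M\to\infty$. By Step 1, $\limsup_MJ_i(M)\le J_i^*$. Together with the lower bound, this proves (5). ∎
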